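\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,braket,booktabs,enumitem}
\usepackage{algorithm,algpseudocode,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\tO}{\widetilde O}
\newcommand{\tOm}{\widetilde\Omega}
\DeclareMathOperator{\supp}{supp}

\title{Amplitude-Encoded Policy Evaluation:\\ Tight Query Bounds at Every Discount and Sparsity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Several proposals for quantum reinforcement learning evaluate a policy by preparing a state whose amplitudes are its action values, at a cost meant to be polylogarithmic in the number $N$ of state--action pairs. We determine the query complexity of this task for nonnegative rewards, when each pair has at most $d$ successors and $d$ predecessors and both can be looked up. Fix $d$, the discount $\gamma$ and the accuracy. If $\gamma^2d\le1$, the cost is polylogarithmic. Otherwise write $\gamma^2d=d^\beta$. The cost is then
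\[
N^{2\beta/(4+4\beta-\beta^2)}
\]
up to polylogarithmic factors, and the exponent tends to $2/7$ as $\gamma\to1$. The lower bound holds even for producing one measurement outcome of the state. Classically, that sampling task has exponent exactly $\beta/(1+\beta)$. The quantum speedup is therefore a power strictly between $7/4$ and $2$. For deterministic dynamics it is exactly quadratic.
\end{abstract}

\section{Introduction}

A table of $N$ action values fits in the amplitudes of $\log N$ qubits. The Q-Policy framework of Cherukuri, Lala and Yardi \cite{qpolicy} is built on this compression. It applies Bellman updates directly to a state $\ket{Q^\pi}$, and it states costs that depend on a sparsity $d$ and a spectral parameter $\kappa<1/\gamma$, but only polylogarithmically on $N$. The spectral assumption is presented there as mild. Yet it fails as soon as trajectories merge: if two states lead deterministically to the same successor, the transition matrix has spectral norm at least $\sqrt2$, which exceeds $1/\gamma$ for every $\gamma\ge0.71$.

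We ask how far such guarantees extend when only sparsity is assumed. The answer is a sharp threshold, located exactly where sparsity stops implying the spectral assumption. Beyond the threshold every algorithm needs polynomially many queries, and we find the exponent.

\section*{Contributions and Scope}

Throughout, $d\ge2$ is an integer, $0<\gamma<1$, and
\[
\beta=\max\{0,\log_d(\gamma^2d)\}\in[0,1),
\qquad
\alpha=\frac{2\beta}{4+4\beta-\beta^2}.
\]
\begin{itemize}
\item \textbf{Lower Bound:} Preparing $\ket{Q^\pi}$, or sampling from its squared amplitudes, takes about $N^\alpha$ quantum queries (Theorem~\ref{thm:lower}). The proof is self-contained and takes differences of order $O(\log\log N)$ of the algorithm's state.
\item \textbf{Matching Algorithm:} About $N^\alpha$ queries suffice (Theorem~\ref{thm:upper}). General linear system solvers guarantee only the larger exponent $\beta/2$.
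\item \textbf{Exact Speedup:} Classical sampling has exponent $\beta/(1+\beta)$ (Theorem~\ref{thm:classical}). The quantum exponent is half of this for deterministic dynamics, and strictly more than half for stochastic dynamics when $\beta>0$.
\end{itemize}

\noindent\textbf{Scope and Positioning:} The paper is theoretical and reports no experiments. We count queries to the transition matrix, with known nonnegative rewards. The bounds are tight in $N$; polynomial factors in $d$, the horizon and the inverse accuracy are not optimized. No theorem of \cite{qpolicy} is used.

\section{Related Work}

\subsection{Quantum reinforcement learning}
With a quantum generative model, classical value tables can be computed with quadratically better dependence on the accuracy, at a cost at least linear in the number of states \cite{wang,doriguello}. Amplitude encoding aims to avoid that cost. Before \cite{qpolicy}, it was proposed by Cherrat, Kerenidis and Prakash \cite{ckp}. Theorem~3.1 of their arXiv version states a polylogarithmic bound for preparing $\ket{Q^\pi}$ from a block-encoding of $P^\pi$. Its proof takes the norm of a stochastic matrix to be one, which holds for the $\ell_\infty$ operator norm but not for the spectral norm. Our lower bound shows that the statement itself needs a further hypothesis. We know of no earlier polynomial lower bound for this task with bounded degrees, predecessor access and constant discount.

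\subsection{Quantum linear system solvers}
The usual solvers \cite{hhl,dalzell,bhk} pay at least linearly for the condition number. Li \cite{li} and Dalzell, Li and Su \cite{dls} replace it by quantities such as $\|A^{-\dagger}x\|/\|x\|$, where $x$ solves the system with matrix $A$. For a $d$-ary tree draining into a rewarded root, this quantity and the condition number are both of order $N^{\beta/2}$. One component of our algorithm is Dalzell's kernel projection \cite{dalzell}, with the Dirichlet filter used in \cite{dls}. We run it for too short a time to solve the system, and use only the large coordinates of its output.

\subsection{Local PageRank computation}
For a single rewarded state, the value function is proportional to a single-target personalized PageRank vector. We use the backward push of Andersen et al.\ \cite{push} and the idea of combining it with forward walks \cite{lbg}. Wang et al.\ \cite{wwwy} and Thorup et al.\ \cite{twwy} give tight classical bounds for estimating the \emph{sum} of this vector; the latter find a threshold at $\gamma d=1$. The idea of hiding a large in-tree comes from this literature. Our problem concerns the $\ell_2$ norm and has a different threshold and different exponents.

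\subsection{Lower bounds for random permutations}
Our argument extends the hybrid method \cite{bbbv}. With two permutations it gives a claw-finding bound of the type proved in \cite{as}. Its bookkeeping is modeled on compressed oracles \cite{zhandry}, now available for permutations with inverse queries \cite{carolan,cm}, but it needs none of that machinery. Lemma~\ref{lem:influence} is a weak form of the known spectrum of random transpositions \cite{ds}.

\section{Background and Preliminaries}

\subsection{Policy Evaluation}
A policy $\pi$ turns an MDP into a Markov chain $P=P^\pi$ on its $N\ge2$ state--action pairs, which we call \emph{states} from now on. Every chain arises in this way from a one-action MDP. For a reward vector $r$, put
\[
\Gamma=\frac1{1-\gamma},\qquad G=(I-\gamma P)^{-1}=\sum_{t\ge0}\gamma^tP^t,\qquad Q=Gr,\qquad \ket Q=\frac{Q}{\|Q\|}.
\]
Unmarked norms are Euclidean or spectral, and $\log$ is base two. We study two tasks.
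\begin{itemize}
\item \emph{Preparation:} output a quantum state within trace distance $\epsilon$ of $\ket Q$.
\item \emph{Sampling:} output $s\in[N]$ with law within total variation $\epsilon$ of $Q(s)^2/\|Q\|^2$.
\end{itemize}
Preparation followed by a measurement solves sampling. The notation $\tO$ hides a fixed polynomial in $d$, $\Gamma$, $\log N$ and $1/\epsilon$. By $\tOm(X)$ we mean at least $\lfloor X/(d\log N)^{C}\rfloor$ for an absolute constant $C$.

\subsection{Block-Encodings}
A matrix is \emph{encoded at cost $T$} if it is the block of a $T$-query unitary circuit in which the ancillas begin and end in $\ket0$. Vectors and scalars are special cases. We use three facts from \cite{gslw}.
\begin{enumerate}[label=(E\arabic*)]
\item Adjoints, products, and combinations $\sum_i\lambda_iX_i$ with $\sum_i|\lambda_i|\le1$ of encoded matrices are encoded at the sum of the costs.
\item Let $X$ be encoded at cost $T$ and let $f$ be a real polynomial of degree less than $n$. If $|f(x^2)|\le1$ on $[-1,1]$, then $f(X^\dagger X)$ is encoded at cost $O(nT)$. If $|xf(x^2)|\le1$ on $[-1,1]$, then $Xf(X^\dagger X)$ is encoded at cost $O(nT)$.
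\item If $v$ is a vector with $\|v\|\le1$ and $v/\Lambda$ is encoded at cost $T$, then a vector within $\delta\le1/2$ of $v/2$ is encoded at cost $O\bigl((1+\Lambda)T\log((2+\Lambda)/\delta)\bigr)$.
\end{enumerate}

\subsection{The Dirichlet Filter}
For odd $n$, define the polynomial $\phi_n$ of degree $(n-1)/2$ by
\[
\phi_n(\sin^2\theta)=\frac{\sin n\theta}{n\sin\theta}=\frac1n\sum_{|j|\le(n-1)/2}\cos 2j\theta .
\]
Since $1-\cos2j\theta\le2j^2\sin^2\theta$, for $0\le z\le1$ we have
\begin{equation}\label{eq:phi}
|\phi_n(z)|\le1,\qquad n\sqrt z\,|\phi_n(z)|\le1,\qquad 0\le1-\phi_n(z)\le n^2z .
\end{equation}

\section{The Hard Instance and the Matching Algorithm}

\subsection{Framework Overview}
Suppose $\beta>0$ and let $q$ be a query budget. Moving one level away from the root of a $d$-ary in-tree multiplies the squared norm of the values by $\gamma^2d=d^\beta$. A tree with $q^{2/\beta}$ leaves can therefore outweigh $q^2$ states that have the same value as its root.

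Our instance has $q^{2-\beta/2}$ such trees, so $N\approx q^{2+2/\beta-\beta/2}=q^{1/\alpha}$. They feed a random network in which each root has $q^{\beta/2}$ possible routes. On average, only one of these $q^2$ routes ends at a reward, and a sampler must find its tree. Searching forward from the roots or backward from the rewards means searching $q^2$ candidates. The network is sized so that meeting in the middle is no faster.

\subsection{The Hidden-Route Chain}\label{sec:instance}
Fix an integer $m\ge1$, put $q=d^m$, and let $\ell\in\{0,m\}$. For $0\le h\le\ell$ define
\[
g(h)=\lfloor\beta h/2\rfloor,\qquad F(h)=q^2d^{-g(h)},\qquad B(h)=q^2d^{h-\ell}.
\]
These will count forward and backward routes to height $h$. The layer at height $h$ is
\[
Z_h=[d]^h\times[d]^{g(\ell)-g(h)}\times[q^4d^{-\ell-g(\ell)}],\qquad |Z_h|=F(h)B(h).
\]
Let $h_1=\ell$ and $h_{i+1}=\lfloor h_i/2\rfloor$, stopping at the first $k$ with $h_k=0$. Thus $k\le2+\log m$. Write $F_i=F(h_i)$, $B_i=B(h_i)$ and $M_i=F_iB_i$. Because $g(h_i)\le h_{i+1}$,
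\begin{equation}\label{eq:sizes}
q\le F_i,B_i\le q^2,\qquad B_1=F_k=q^2,\qquad F_iB_{i+1}\ge q^3\quad(i<k).
\end{equation}
Fix $F_1$ \emph{sources} in $Z_\ell$ and $B_k$ \emph{targets} in $Z_0$. The reward is $1$ on targets and $0$ elsewhere. Let $j$ be the least integer with
\begin{equation}\label{eq:depth}
d^{\beta j}\ge9(\ell+1)7^kd^3q^2 .
\end{equation}
Given permutations $\sigma=(\sigma_1,\dots,\sigma_k)$, where $\sigma_i$ permutes $Z_{h_i}$, the chain $P_\sigma$ has three parts.
\begin{enumerate}
\item \textbf{Trees.} Each source $x$ has its own complete $d$-ary tree of depth $j$ on new states. Every node moves to its parent, and the root moves to $\sigma_1(x)\in Z_\ell$.
\item \textbf{Network.} From $(u,v,c)\in Z_h$ with $h\ge1$, delete the last digit of $u$. If $g(h)>g(h-1)$, also append a uniformly random digit to $v$. This gives $x\in Z_{h-1}$. Move to $\sigma_i(x)$ if $h-1=h_i$ for some $i$, and to $x$ otherwise.
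\item \textbf{Termination.} Each state of $Z_0$ moves to its own new absorbing state.
\end{enumerate}
Every state has at most $d$ successors and $d$ predecessors. For $\ell=0$ the chain is deterministic.

\subsection{The Preparation Algorithm}
The algorithm splits the coordinates of $Q$ at a threshold $\tau$, using a smooth filter. There are few coordinates above $\tau$, so a short run of a linear system solver gets them right. Coordinates below $\tau$ are assembled from superpositions of paths.

\begin{algorithm}[h]
\caption{Encoding $Q$, for $\beta>0$ and $\|Q\|\le1/2$}\label{alg}
\begin{algorithmic}[1]
\State Set $q=N^\alpha$ and $\tau=q^{-1/\beta}$.
\State \textbf{Push:} Classically find $p,\rho\ge0$ with $Q=p+G\rho$ and $\|\rho\|_\infty\le q^{-1/2}$.
\For{each time $t$ below a logarithmic cutoff}
\State \textbf{Filter:} Encode a diagonal $\Phi_t$ close to $1$ where $W_t=\gamma^tP^t\rho$ is well below $\tau$.
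\State \textbf{Light part:} Encode $\Phi_tW_t$, directly if $t$ is small. Otherwise generate paths backward from the large entries of $\rho$ and forward to its small entries, then erase the paths.
\EndFor
\State \textbf{Heavy part:} With $\Phi=\prod_t\Phi_t$, encode $(I-\Phi)Q$ by a short kernel projection.
\State \Return an encoding of a multiple of $(I-\Phi)Q+\Phi p+\sum_t\Phi W_t$.
\end{algorithmic}
\end{algorithm}

\noindent\textbf{Complexity Summary.} Each step costs $\tO(q)$ queries. The unknown scale of $Q$ is found by doubling.

\section{Theoretical Analysis}

Complete proofs are in Appendix~\ref{app:proofs}.

\subsection{Assumptions}
All three theorems refer to the following model.
\begin{enumerate}[label=(M\arabic*)]
\item \textbf{Sparsity.} The stochastic matrix $P$ has at most $d$ nonzero entries in each row and each column.
\item \textbf{Access.} A query at $s$ returns the positions and values of the nonzero entries of row $s$ and column $s$. Quantum algorithms may query in superposition.
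\item \textbf{Rewards.} The vector $r$ is nonnegative and nonzero. It is known to the algorithm, as are $N$, $d$ and $\gamma$.
\end{enumerate}

\subsection{Quantum Lower Bound}
\begin{theorem}[Quantum Lower Bound]\label{thm:lower}
For all $N$, $d$ and $\gamma$, quantum sampling with $\epsilon=1/2$ requires $\tOm(N^\alpha)$ queries, even for rewards in $\{0,1\}$. For deterministic chains it requires $\tOm(N^{\beta/(2+2\beta)})$ queries.
\end{theorem}

\paragraph{Proof sketch.}
Plant a random route by changing each $\sigma_i$ by one transposition. If any of the $k$ changes is omitted, the oracle is independent of the route's source. A successful algorithm must therefore make the alternating sum of its states over all $2^k$ partial plantings large. A query increases this sum only to the extent that it touches one change while the state already depends on a neighboring one. By \eqref{eq:sizes} and a total influence bound, the increase is at most $2^{O(k)}/q$. Halving the heights keeps $2^{O(k)}$ polylogarithmic.

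\subsection{Quantum Upper Bound}
\begin{theorem}[Matching Algorithm]\label{thm:upper}
For $0<\epsilon\le1/2$, preparation can be done with $\tO(N^\alpha)$ queries. For deterministic chains, $\tO(N^{\beta/(2+2\beta)})$ queries suffice.
\end{theorem}

\paragraph{Proof sketch.}
The diagonal matrix $I-\Phi$ has Frobenius norm at most $1/\tau$. This gives $\|(I-\Phi)G\|=\tO(q)$, although $\|G\|$ may be much larger, and it bounds the cost of the heavy part. For the light part, both ways of generating paths have normalization $\tO(q)$. Erasing a path costs $\tO(q^{1/4})$, and amplifying in two stages keeps this cost from multiplying the total.

\subsection{Classical Complexity}
\begin{theorem}[Classical Sampling]\label{thm:classical}
For $0<\epsilon\le1/2$, sampling can be done with $\tO(N^{\beta/(1+\beta)})$ classical queries. It requires $\tOm(N^{\beta/(1+\beta)})$ classical queries, even for deterministic chains.
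\end{theorem}

\paragraph{Proof sketch.}
After a push, $Q(s)^2$ is a sum over pairs of paths from $s$, which can be sampled by rejection. The lower bound uses the hidden-route chain with $\ell=0$.

\subsection{End-to-End Complexity}
Fix $d$, $\gamma$ and $\epsilon$ with $\gamma^2d>1$. The three theorems determine all the complexities up to polylogarithmic factors; Table~\ref{tab} gives examples. The ratio of the classical exponent to the quantum exponent is
\[
\frac{\beta/(1+\beta)}{\alpha}=2-\frac{\beta^2}{2+2\beta}\in\Bigl(\frac74,\,2\Bigr).
\]

\begin{table}[h]
\centering
\caption{Exponent of $N$ in the cost of sampling, for $d=2$. The quantum columns also apply to preparation.}\label{tab}
\begin{tabular}{lccc}
\toprule
$\gamma$ & Classical & Quantum & Quantum, deterministic chains\\
\midrule
$\le1/\sqrt2$ & $0$ & $0$ & $0$\\
$0.8$ & $0.263$ & $0.134$ & $0.131$\\
$0.9$ & $0.410$ & $0.221$ & $0.205$\\
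$0.99$ & $0.493$ & $0.280$ & $0.246$\\
$\to1$ & $1/2$ & $2/7$ & $1/4$\\
\bottomrule
\end{tabular}
\end{table}

\paragraph{Implication.}
Above the threshold there is always a polynomial quantum speedup in $N$, and for stochastic chains it is always less than quadratic.

\section{Discussion}

The spectral assumption of \cite{qpolicy} is stated for an affine operator; we read it as $\|P\|\le\kappa<1/\gamma$. Under (M1) we have $\|P\|\le\sqrt d$, and trees attain this bound. Sparsity thus implies the assumption exactly when $\gamma^2d<1$. Polylogarithmic cost survives at $\gamma^2d=1$ and no further. In particular, the assumption cannot be relaxed to $\kappa\le(1+\delta)/\gamma$ for any fixed $\delta>0$: take $d=2$ and $\gamma$ slightly above $1/\sqrt2$.

The obstruction arises before any table is read out. It applies to one measurement of one copy of $\ket Q$, with exact transition probabilities and unlimited memory. On the other hand, poor conditioning does limited harm. As $\gamma\to1$, the condition number can approach $N^{1/2}$, while the exponent of the cost stays below $2/7$.

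\section{Conclusion}
For sparse chains, amplitude-encoded policy evaluation has query exponent $2\beta/(4+4\beta-\beta^2)$. A hidden route to a large tree forces this cost. A combination of backward pushes, path superpositions and a shortened linear system solver attains it.

\begin{thebibliography}{99}\small
\bibitem{qpolicy} K. Cherukuri, A. Lala, Y. Yardi. Q-Policy: Quantum-enhanced policy evaluation for scalable reinforcement learning. arXiv:2505.11862, 2025.
\bibitem{wang} D. Wang, A. Sundaram, R. Kothari, A. Kapoor, M. Roetteler. Quantum algorithms for reinforcement learning with a generative model. ICML, 2021.
\bibitem{doriguello} J. F. Doriguello. Improved quantum algorithms for reinforcement learning under a generative model. arXiv:2608.02826, 2026.
\bibitem{ckp} E. A. Cherrat, I. Kerenidis, A. Prakash. Quantum reinforcement learning via policy iteration. arXiv:2203.01889, 2022.
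\bibitem{hhl} A. W. Harrow, A. Hassidim, S. Lloyd. Quantum algorithm for linear systems of equations. Phys.\ Rev.\ Lett.\ 103, 2009.
\bibitem{dalzell} A. M. Dalzell. A shortcut to an optimal quantum linear system solver. arXiv:2406.12086, 2024.
\bibitem{bhk} C. Bravo-Prieto, A. W. Harrow, R. Kothari. An optimal quantum linear systems algorithm. arXiv:2609.35660, 2026.
\bibitem{li} J. Li. A new quantum linear system algorithm beyond the condition number and its application to solving multivariate polynomial systems. Preprint, 2025.
\bibitem{dls} A. M. Dalzell, J. Li, Y. Su. Faster quantum linear system solver beyond the condition number. arXiv:2607.07691, 2026.
\bibitem{push} R. Andersen, C. Borgs, J. Chayes, J. Hopcroft, V. Mirrokni, S.-H. Teng. Local computation of PageRank contributions. WAW, 2007.
\bibitem{lbg} P. Lofgren, S. Banerjee, A. Goel. Personalized PageRank estimation and search: A bidirectional approach. WSDM, 2016.
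\bibitem{wwwy} H. Wang, Z. Wei, J.-R. Wen, M. Yang. Revisiting local computation of PageRank: Simple and optimal. STOC, 2024.
\bibitem{twwy} M. Thorup, H. Wang, Z. Wei, M. Yang. PageRank centrality in directed graphs with bounded in-degree. arXiv:2508.01257, 2025.
\bibitem{bbbv} C. H. Bennett, E. Bernstein, G. Brassard, U. Vazirani. Strengths and weaknesses of quantum computing. SIAM J.\ Comput.\ 26, 1997.
\bibitem{as} S. Aaronson, Y. Shi. Quantum lower bounds for the collision and the element distinctness problems. J.\ ACM 51, 2004.
\bibitem{zhandry} M. Zhandry. How to record quantum queries, and applications to quantum indifferentiability. CRYPTO, 2019.
\bibitem{carolan} J. Carolan. Compressed permutation oracles. arXiv:2509.18586, 2025.
\bibitem{cm} J. Carolan, C. Majenz. Compressed permutation oracles revisited. arXiv:2609.28469, 2026.
\bibitem{ds} P. Diaconis, M. Shahshahani. Generating a random permutation with random transpositions. Z.\ Wahrsch.\ Verw.\ Gebiete 57, 1981.
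\bibitem{gslw} A. Gily\'en, Y. Su, G. H. Low, N. Wiebe. Quantum singular value transformation and beyond. STOC, 2019. arXiv:1806.01838.
\bibitem{vtaa} A. Ambainis. Variable time amplitude amplification and quantum algorithms for linear algebra problems. STACS, 2012.
\bibitem{ambainis} A. Ambainis. Quantum lower bounds by quantum arguments. J.\ Comput.\ Syst.\ Sci.\ 64, 2002.
\end{thebibliography}

\appendix
\section*{Technical Appendix}

\section{Proofs}\label{app:proofs}

\subsection*{Proof of Theorem~\ref{thm:lower}}

The claim is empty for $\beta=0$, so assume $\beta>0$. We use the chains of Section~\ref{sec:instance} with $m\ge m_0$, a large absolute constant. Unless stated otherwise, the $\sigma_i$ are independent and uniform. A query to $P_\sigma$ can be simulated by $O(d)$ queries to the oracle $O_\sigma$, which on input $(i,\pm1,z)$ adds $\sigma_i^{\pm1}(z)$ to an answer register. We bound the number of queries to $O_\sigma$.

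\medskip\noindent\textbf{1. Routes and their spread.}
For $y=(u,v,c)\in Z_{h_i}$ and $x=(u',v',c')\in Z_{h_{i+1}}$, write $y\sim x$ if $u'$ is a prefix of $u$, $v$ is a prefix of $v'$, and $c=c'$. This relation is a disjoint union of complete bipartite graphs, called \emph{blocks}. Each block has $B_i/B_{i+1}$ \emph{entrances} $y$ and $F_{i+1}/F_i$ \emph{exits} $x$. From $y$, the chain arrives at $\sigma_{i+1}(x)$ for a uniform exit $x$ of its block.

A \emph{template} is a tuple $\xi=(x_1,y_1,\dots,x_k,y_k)$ with $x_i,y_i\in Z_{h_i}$, in which $x_1$ is a source, $y_i\sim x_{i+1}$ for $i<k$, and $y_k$ is a target. The number of templates is
\begin{equation}\label{eq:count}
F_1B_k\prod_{i<k}\frac{M_iF_{i+1}}{F_i}=\prod_{i\le k}M_i .
\end{equation}
A template is \emph{present} if $\sigma_i(x_i)=y_i$ for all $i$. A source is \emph{live} if it begins a present template, that is, if its tree can reach a target.

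The \emph{forward walk} starts at a uniform source $x_1$, sets $y_i=\sigma_i(x_i)$, and picks $x_{i+1}$ uniformly subject to $y_i\sim x_{i+1}$. Let $\mu_i$ be the law of $x_i$. It depends only on $\sigma_1,\dots,\sigma_{i-1}$ and has support of size at most $F_i$.

The \emph{backward walk} starts at a uniform target $y_k$, sets $x_i=\sigma_i^{-1}(y_i)$, and picks $y_{i-1}$ uniformly subject to $y_{i-1}\sim x_i$. Let $\nu_i$ be the law of $y_i$. It depends only on $\sigma_{i+1},\dots,\sigma_k$ and has support of size at most $B_i$.

\begin{lemma}\label{lem:spread}
There is an event $\mathcal E$ of probability at least $1-2kq^{-4}$ on which $\|\mu_i\|_\infty\le7^{k-1}/F_i$ and $\|\nu_i\|_\infty\le7^{k-1}/B_i$ for all $i$, and each state of the layers $Z_h$ has at most $7^{k-1}$ routes to targets. Moreover,
\[
\E\|\mu_i\|_\infty\le8^k/F_i,\qquad \E\|\nu_i\|_\infty\le8^k/B_i .
\]
\end{lemma}

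\begin{proof}
Fix a block between heights $h_i$ and $h_{i+1}$. Since $\sigma_i$ is independent of $\mu_i$, the probability that at least eight of its entrances lie in $\sigma_i(\supp\mu_i)$ is at most
\[
\Bigl(\frac{B_i}{B_{i+1}}\cdot\frac{F_i}{M_i}\Bigr)^8=B_{i+1}^{-8}\le q^{-8}.
\]
Similarly, at least eight of its exits lie in $\sigma_{i+1}^{-1}(\supp\nu_{i+1})$ with probability at most $F_i^{-8}\le q^{-8}$. There are at most $kq^4$ blocks. Let $\mathcal E$ be the event that neither happens for any block.

On $\mathcal E$ we have $F_{i+1}\|\mu_{i+1}\|_\infty\le7F_i\|\mu_i\|_\infty$ and $B_i\|\nu_i\|_\infty\le7B_{i+1}\|\nu_{i+1}\|_\infty$, starting from $F_1\|\mu_1\|_\infty=B_k\|\nu_k\|_\infty=1$. A state of height in $(h_{i+1},h_i]$ reaches exits of just one block, each by at most one route, and at most seven of these exits lead to targets. Induction gives the bound on routes. The expectations follow from $F_i,B_i\le q^2$ and $7^{k-1}+2k\le8^k$.
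\end{proof}

\noindent\textbf{2. A sampler finds a live source.}

\begin{lemma}\label{lem:live}
A sampler with error $1/2$ yields, with no further queries, an algorithm that outputs a source which is live with probability at least $7^{-k}/10$ over uniform $\sigma$.
\end{lemma}

\begin{proof}
Suppose that $\mathcal E$ holds and some source is live. For $y\in Z_h$, the value $Q(y)$ is $\gamma^hd^{-g(h)}$ times the number of routes from $y$ to targets. These numbers sum to $B(h)$ over $Z_h$. Hence
\[
\sum_{y\in Z_h}Q(y)^2\le7^k\gamma^{2h}d^{-2g(h)}B(h)=7^kq^2d^{-\ell}d^{\beta h-2g(h)}\le7^kq^2d^{2-\ell}.
\]
The leaves of the tree of a live source contribute at least
\[
d^j\gamma^{2(j+1+\ell)}d^{-2g(\ell)}\ge d^{\beta j-1-\ell}\ge9(\ell+1)\,7^kq^2d^{2-\ell},
\]
by $\gamma^2\ge1/d$ and \eqref{eq:depth}. Absorbing states and the trees of other sources have value zero. So the trees of live sources carry at least $9/10$ of $\|Q\|^2$, and the sampler lands in one with probability at least $2/5$. Output the source of the sampled tree, or an arbitrary source if the sample is in no tree.

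With probability at least $1-2kq^{-4}$ over $\sigma_2,\dots,\sigma_k$, the support of $\nu_1$ has size at least $7^{-k}B_1$. In that case $\sigma_1$ maps no source into it with probability at most
\[
(1-7^{-k}B_1/M_1)^{F_1}\le\exp(-7^{-k})\le1-7^{-k}/2 .
\]
Thus $\mathcal E$ holds and a live source exists with probability at least $7^{-k}/2-4kq^{-4}$. This is at least $7^{-k}/4$ for $m\ge m_0$, since $k\le2+\log m$ and $q\ge2^m$.
\end{proof}

\noindent\textbf{3. Planting.}
For a permutation $f$, let $f[x\to y]=f\circ(x\ \,f^{-1}(y))$, where $(x\ x')$ is a transposition, or the identity if $x=x'$. If $f$ is uniform, then $f[x\to y]$ is uniform among permutations sending $x$ to $y$.

Draw a uniform template $\xi$ independently of $\sigma$. For $S\subseteq[k]$, obtain $\sigma^S$ by replacing $\sigma_i$ with $\sigma_i[x_i\to y_i]$ for each $i\in S$. Relative to the uniform law on pairs, $(\sigma^S,\xi)$ has density
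\begin{equation}\label{eq:density}
\prod_{i\in S}M_i\,\mathbf 1[\sigma^S_i(x_i)=y_i].
\end{equation}
Let $p_*$ be the probability that the algorithm of Lemma~\ref{lem:live} outputs $x_1$ when run on $\sigma^{[k]}$. By \eqref{eq:count} and \eqref{eq:density}, $p_*$ equals the expected number of present templates beginning at the output when it is run on uniform $\sigma$. Therefore
\begin{equation}\label{eq:success}
p_*\ge7^{-k}/10 .
\end{equation}

\begin{lemma}\label{lem:broken}
Let $i\notin S$. Then $\sigma^S$ is uniform. Given $\sigma^S$, and with $\mu,\nu$ computed from $\sigma^S$, the following hold.
\begin{enumerate}[label=(\alph*)]
\item The source $x_1$ is uniform.
\item Each value of $x_i$ has probability at most $\|\mu_i\|_\infty$, and each value of $y_i$ has probability at most $\|\nu_i\|_\infty$.
\item If $i<k$ and $i+1\notin S$, then $x_i,x_{i+1},y_{i+1}$ are independent and $x_{i+1}$ is uniform. If $i>1$ and $i-1\notin S$, then $y_i,y_{i-1},x_{i-1}$ are independent and $y_{i-1}$ is uniform.
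\end{enumerate}
\end{lemma}

\begin{proof}
The pieces $x_1,(y_1,x_2),\dots,(y_{k-1},x_k),y_k$ of a uniform template are independent. As $i\notin S$, the density \eqref{eq:density} splits into a factor for the prefix $(x_1,\dots,x_i)$ and a factor for the suffix $(y_i,\dots,y_k)$.

For fixed $\sigma^S$, the first factor times the uniform law on prefixes is a probability law. It is the forward walk, modified so that $y_n$ is drawn afresh and uniformly whenever $n\notin S$. Likewise the suffix follows the backward walk, with $x_n$ drawn afresh and uniformly whenever $n\notin S$. So $\sigma^S$ is uniform, and the two walks are conditionally independent. This gives (a) and (c).

Steps of either walk preserve uniformity on layers. Hence the law of $x_i$ is $\mu_i$ or uniform, and the law of $y_i$ is $\nu_i$ or uniform. This gives (b).
\end{proof}

\noindent\textbf{4. Total influence.}

\begin{lemma}\label{lem:influence}
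Let $\psi(f)$ be the state of an algorithm after $t$ forward or inverse queries to a permutation $f$ of $[M]$. For uniform $f$,
\[
\frac1M\sum_{x,y\in[M]}\E\,\|\psi(f)-\psi(f[x\to y])\|^2\le8t .
\]
\end{lemma}

\begin{proof}
Let $\mathcal V_t$ be the span of the indicators $1_I(f)=\mathbf 1[f\text{ extends }I]$, for partial injections $I$ of size at most $t$. By induction on $t$, every coordinate of $\psi$ lies in $\mathcal V_t$. Consider the self-adjoint operator
\[
(\mathcal Lw)(f)=\frac1M\sum_{x,x'}\bigl(w(f)-w(f\circ(x\ x'))\bigr).
\]
For $w=1_I$, only the at most $2tM$ ordered pairs that meet the domain of $I$ contribute. Each contributes a difference of two indicators of the same size. So $\mathcal L1_I$ is a combination of such indicators with total absolute coefficient at most $4t$. It follows that $\mathcal L$ preserves $\mathcal V_t$ and that $\|\mathcal L^nw\|_\infty\le C_w(4t)^n$ for $w\in\mathcal V_t$ and all $n\ge1$. Its eigenvalues on $\mathcal V_t$ are therefore at most $4t$. Substituting $x'=f^{-1}(y)$, the left side of the lemma equals $2\,\E\langle\psi,\mathcal L\psi\rangle\le8t$.
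\end{proof}

\noindent\textbf{5. The higher-order hybrid argument.}

\begin{lemma}\label{lem:hybrid}
If the algorithm makes $T\le q$ queries to $O_\sigma$, then
\[
\sqrt{p_*}\le\frac{6k\,16^k\,T}{q}+\frac{2^k}{\sqrt q}.
\]
\end{lemma}

\begin{proof}
Defer all measurements, so that $\psi_{t+1}(\sigma)=U_{t+1}O_\sigma\psi_t(\sigma)$ for fixed unitaries $U_t$. Write $\|v\|_*=(\E\|v\|^2)^{1/2}$, with expectation over $(\sigma,\xi)$. Define
\[
\Delta_t=\sum_{S\subseteq[k]}(-1)^{|S|}\psi_t(\sigma^S),\qquad
\Delta_{t,i}=\sum_{S\not\ni i}(-1)^{|S|}\psi_t(\sigma^S).
\]
Note that $\Delta_0=0$. Put $J_i=O_{\sigma^{[k]\setminus\{i\}}}-O_{\sigma^{[k]}}$. Each basis query addresses one permutation, so $O_{\sigma^S}=O_{\sigma^{[k]}}+\sum_{i\notin S}J_i$. Consequently
\begin{equation}\label{eq:recursion}
U_{t+1}^\dagger\Delta_{t+1}=O_{\sigma^{[k]}}\Delta_t+\sum_iJ_i\Delta_{t,i}.
\end{equation}
Let $\Pi_{i,x}$ project onto the two queries $(i,+1,x)$ and $(i,-1,\sigma_i(x))$. For fixed $\sigma_i$, these projectors are mutually orthogonal as $x$ varies. The operator $J_i$ has norm at most $2$, and it vanishes on queries outside the ranges of $\Pi_{i,x_i}$ and $\Pi_{i,\sigma_i^{-1}(y_i)}$. Thus
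\begin{equation}\label{eq:two}
\|J_i\Delta_{t,i}\|_*\le2\|\Pi_{i,x_i}\Delta_{t,i}\|_*+2\|\Pi_{i,\sigma_i^{-1}(y_i)}\Delta_{t,i}\|_* .
\end{equation}
We claim that each norm on the right is at most $2^{k-1}\cdot3\cdot8^k/q$. In what follows $i\notin S$, so $\sigma^S_i=\sigma_i$.

Consider the first norm. If $i=k$, orthogonality and Lemmas~\ref{lem:spread} and~\ref{lem:broken} give, for each $S$,
\[
\|\Pi_{k,x_k}\psi_t(\sigma^S)\|_*^2\le\E\|\mu_k\|_\infty\le8^k/q^2 .
\]
If $i<k$, pair each $S$ that avoids $i$ and $i+1$ with $S\cup\{i+1\}$, and put
\[
D_S=\psi_t(\sigma^S)-\psi_t(\sigma^{S\cup\{i+1\}}).
\]
This is a function of $\sigma^S$, $x_{i+1}$ and $y_{i+1}$ only. Averaging first over $x_i$ and using Lemma~\ref{lem:broken} at $i$ and at $i+1$, we get
\[
\E\bigl[\|\Pi_{i,x_i}D_S\|^2\bigm|\sigma^S\bigr]
\le\|\mu_i\|_\infty\|\nu_{i+1}\|_\infty\cdot\frac1{M_{i+1}}\sum_{x_{i+1},\,y_{i+1}}\|D_S\|^2 ,
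\]
where the sum is over all of $Z_{h_{i+1}}^2$. Neither $\mu_i$ nor $\nu_{i+1}$ depends on $\sigma^S_{i+1}$. Averaging over that permutation bounds the last factor by $8t$, by Lemma~\ref{lem:influence}. Also, $\mu_i$ and $\nu_{i+1}$ depend on disjoint sets of permutations. By \eqref{eq:sizes} and $t\le q$,
\[
\|\Pi_{i,x_i}D_S\|_*^2\le\frac{64^k\cdot8t}{F_iB_{i+1}}\le\frac{8\cdot64^k}{q^2}.
\]
The triangle inequality proves the claim for the first norm.

The second norm is symmetric. For $i=1$, each term has squared norm at most $\E\|\nu_1\|_\infty\le8^k/q^2$. For $i>1$, pair the sets along $i-1$ and average first over $y_i$, then over $\sigma^S_{i-1}$. Each pair has squared norm at most $64^k\cdot8t/(F_{i-1}B_i)\le8\cdot64^k/q^2$.

Now \eqref{eq:recursion} and \eqref{eq:two} give $\|\Delta_T\|_*\le6k\,16^kT/q$. Let $\Lambda_x$ project onto output $x$. For $S\ne[k]$, Lemma~\ref{lem:broken}(a) gives $\|\Lambda_{x_1}\psi_T(\sigma^S)\|_*^2\le1/F_1\le1/q$. Isolating the term $S=[k]$ of $\Delta_T$, we obtain
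\[
\sqrt{p_*}=\|\Lambda_{x_1}\psi_T(\sigma^{[k]})\|_*\le\|\Delta_T\|_*+2^k/\sqrt q .\qedhere
\]
\end{proof}

\noindent\textbf{6. Counting states.}
By \eqref{eq:success}, Lemma~\ref{lem:hybrid} and $k\le2+\log m$, a sampler needs $q/m^{O(1)}$ queries to $O_\sigma$ when $m\ge m_0$.

The trees have at most $2F_1d^j$ states. Since $|Z_h|$ is nondecreasing in $h$, there are at most $(\ell+2)F_1q^2\le F_1d^j$ other states. We also have $F_1\le q^2d^{1-\beta\ell/2}$ and $d^j\le d\,(9(\ell+1)7^kd^3q^2)^{1/\beta}$. So, for an absolute constant $c_0$, the number of states is at most
\[
N_m=(dm)^{c_0/\beta}\,q^{2+2/\beta}\,d^{-\beta\ell/2}=(dm)^{c_0/\beta}\,q^{1/\zeta}.
\]
Here $\zeta=\alpha$ for the family $\ell=m$, and $\zeta=\beta/(2+2\beta)$ for the deterministic family $\ell=0$. In both cases $\zeta\le\beta/2$.

If $N<N_{m_0}$, then $N^\zeta\le d^{O(1)}$ and the claim is empty. Otherwise take the largest $m$ with $N_m\le N$, and pad the chain with isolated absorbing states of reward zero. Then $m\le\log N$, and $N<N_{m+1}$ gives $N^\zeta\le(d(m+1))^{c_0/2}\,dq$. Hence $q\ge N^\zeta/(d\log N)^{O(1)}$, which proves both statements. \qed

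\subsection*{Proof of Theorem~\ref{thm:upper}}

\noindent\textbf{1. Backward push.}

\begin{lemma}\label{lem:push}
For $q\ge1$, with $\lceil q\rceil$ classical queries one can find $p,\rho\ge0$ such that $Q=p+G\rho$ and $\|\rho\|_\infty\le\|Q\|/\sqrt q$.
\end{lemma}

\begin{proof}
Start from $p=0$ and $\rho=r$. A push picks $s$ maximizing $\rho(s)$, adds $\rho(s)e_s$ to $p$, and adds $\rho(s)(\gamma Pe_s-e_s)$ to $\rho$. It uses one query and preserves nonnegativity. It preserves $Q=p+G\rho$ because $G=I+\gamma GP$.

Make $\lceil q\rceil$ pushes, and let $\theta$ be the smallest amount pushed. If $s$ was pushed $n_s$ times, then $Q(s)\ge n_s\theta$. Hence $\|Q\|^2\ge\theta^2\sum_sn_s^2\ge q\theta^2$. Return the pair held just before the smallest push.
\end{proof}

\noindent\textbf{2. Parameters.}
Assume for now that $\beta>0$ and $\|Q\|\le1/2$. Put $q=N^\alpha$ and $\tau=q^{-1/\beta}$, so that
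\begin{equation}\label{eq:balance}
N\tau^2=q^{2-\beta/2}.
\end{equation}
Let $L=\lceil\Gamma\ln(200\sqrt N\,\Gamma/\epsilon)\rceil$ and $\eta=\epsilon/(200(2L+1))$. Apply Lemma~\ref{lem:push} and set $W_t=\gamma^tP^t\rho$. Then $Q=p+\sum_tW_t$ is a sum of nonnegative vectors, and
\begin{equation}\label{eq:tail}
\Bigl\|\sum_{t\ge L}W_t\Bigr\|\le\sqrt N\,\Gamma\gamma^L\le\epsilon/200 .
\end{equation}
Write $z_t=d^t\tau^2$. Call $t$ \emph{short} if $z_t\le1$ and \emph{long} otherwise. From $\gamma^2=d^{\beta-1}$ and $\tau^{-\beta}=q$,
\begin{equation}\label{eq:times}
(\gamma\sqrt d)^t=q\,z_t^{\beta/2},\qquad \gamma^t=q\tau\,z_t^{(\beta-1)/2}.
\end{equation}

The matrix $P/\sqrt d$ is encoded at cost $O(1)$, as in \cite{ckp}. Indeed, its $(s,s')$ entry is the inner product of $\sum_x\sqrt{P(s,x)}\ket{s,x}$ and $\sum_x\sqrt{P(x,s')/d}\ket{x,s'}$. Both vectors have norm at most one and can be prepared with two queries, the second with a flagged remainder. In particular $\|P\|\le\sqrt d$.

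\medskip\noindent\textbf{3. The light part.}

\begin{lemma}\label{lem:light}
For each $t<L$ there is a diagonal matrix $\Phi_t$ with entries in $[-1,1]$ and $1-\Phi_t(s)\le W_t(s)/\tau$, such that $\Phi_t$ and a vector within $\eta$ of $\Phi_tW_t/2$ are encoded at cost $\tO(q)$.
\end{lemma}

\begin{proof}
If $t$ is short, take $\Phi_t=I$. The vector $W_t/(\gamma\sqrt d)^t=(P/\sqrt d)^t\rho$ is encoded at cost $O(t)$, and $(\gamma\sqrt d)^t\le q$. Apply (E3).

Now let $t$ be long and write $z=z_t$. For a path $\omega=(s_0,\dots,s_t)$ of positive probability $P(\omega)=\prod_iP(s_i,s_{i+1})$, put
\[
w(\omega)=\gamma^tP(\omega)\rho(s_t).
\]
Then $W_t(s)$ is the sum of $w(\omega)$ over paths from $s$.

\emph{The filter.} Let $n$ be the least odd integer with $n\ge q^{1/4}$. By \eqref{eq:times}, $\gamma^t\|\rho\|_\infty\le\tau\sqrt q\le n^2\tau$. So a coherent $t$-step walk, followed by a rotation controlled on its endpoint, encodes
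\[
R=\sum_\omega\sqrt{\frac{w(\omega)}{n^2\tau}}\,\ket\omega\bra{s_0}
\]
at cost $O(t)$. We have $R^\dagger R=\operatorname{diag}(W_t)/(n^2\tau)$. Define $\Phi_t=\phi_n(R^\dagger R)$ and $C=n\Phi_tR^\dagger$. By \eqref{eq:phi} and (E2), both are encoded at cost $O(nt)$, and
\begin{equation}\label{eq:filter}
1-\Phi_t(s)\le W_t(s)/\tau,\qquad \Phi_t(s)^2\,W_t(s)\le\tau .
\end{equation}
The map $C$ erases paths: it sends $\sqrt{\tau w(\omega)}\ket\omega$ to $w(\omega)\Phi_t\ket{s_0}$. Hence
\[
u=\sum_\omega\sqrt{\tau w(\omega)}\ket\omega
\qquad\text{satisfies}\qquad
Cu=\Phi_tW_t,\qquad \|u\|^2=\tau\|W_t\|_1\le\tau\sqrt N\le q .
\]
Call a state $s$ \emph{big} if $\rho(s)>\sqrt z/q$, and \emph{small} otherwise.

\emph{Paths to small states.} For small $s$, \eqref{eq:times} gives
\[
\gamma^t\rho(s)\le q\tau z^{(\beta-1)/2}\min\{\sqrt z/q,\ q^{-1/2}\}\le\tau q^{\beta/2}.
\]
Use the first term of the minimum when $z\le q$ and the second when $z\ge q$. Prepare $\sum_\omega\sqrt{P(\omega)/N}\ket\omega$ by walking from a uniform start. Multiply each amplitude by $\sqrt{\gamma^t\rho(s_t)/(\tau q^{\beta/2})}$ if $s_t$ is small, and by zero otherwise. By \eqref{eq:balance}, this encodes $u_{\rm small}/q$ at cost $O(t)$, where $u_{\rm small}$ is the part of $u$ on paths ending at small states.

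\emph{Paths to big states.} There are at most $q^2/z$ big states, because $\|\rho\|\le1$. A path ending at one is labeled by its endpoint and $t$ predecessor indices in $[d]$. There are at most $d^tq^2/z=(q/\tau)^2$ labels. Valid labels and paths determine each other with $O(t)$ queries. We can therefore start from the uniform superposition of labels, flag the invalid ones, compute the path and uncompute the label. After scaling down, this encodes $(\tau/q)\sum_{\omega:\,s_t\text{ big}}\ket\omega$.

Multiply each amplitude by $\eta\sqrt{w(\omega)/\tau}$ if this is at most one, and by zero otherwise. This encodes $\eta u_{\rm big}/q$ at cost $O(t)$, where $u_{\rm big}$ is the part of $u$ on paths that end at big states and have $w(\omega)\le\tau/\eta^2$.

\emph{Combining.} Let $u'=u_{\rm small}+u_{\rm big}$. Every omitted path starts at a state with $W_t(s)>\tau/\eta^2$, where $|\Phi_t(s)|\le\eta$ by \eqref{eq:filter}. The omitted weight at $s$ is at most $W_t(s)$. Thus
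\[
\|Cu'-\Phi_tW_t\|\le\eta\|W_t\|\le\eta/2,\qquad \|Cu'\|\le1/2 .
\]
By (E1), $\eta u'/(2q)$ is encoded at cost $O(t)$. We amplify in two stages, as in variable-time amplification \cite{vtaa}. Since $\|u'\|\le\sqrt q$, (E3) encodes $u'/(2\sqrt q)$ at cost $\tO(\sqrt q)$. Applying $C$ adds $O(nt)=\tO(q^{1/4})$. A second use of (E3), with $\Lambda=2\sqrt q$, encodes $Cu'/2$ at total cost $\tO(q)$. Taking $\delta=\eta/(4\sqrt q)$ in both uses keeps the amplified vector of norm at most one and adds error at most $\eta/2$.
\end{proof}

\noindent\textbf{4. The heavy part.}
Let $\Phi=\prod_{t<L}\Phi_t$ and $H=I-\Phi$.

\begin{lemma}\label{lem:heavy}
There are a vector $y$ and a scalar $c\in[3/5,1]$, both encoded at cost $\tO(q)$, with $\|Hy-cHQ\|\le\eta$.
\end{lemma}

\begin{proof}
For $a,b\le1$ we have $1-ab\le(1-a)+(1-b)$. Hence $0\le H(s)\le\min\{2,Q(s)/\tau\}$. Every row of $P^t$ has Euclidean norm at most one, so the Frobenius norm of $HP^t$ is at most $\|Q\|/\tau$. Therefore
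\[
\|HP^t\|\le\min\{2d^{t/2},\,1/\tau\}.
\]
Since $\tau^{-2}\le N$, there are at most $1+\log N$ short times. Use the first bound for those and the second for long times. By \eqref{eq:times},
\[
\|HG\|\le\sum_t\gamma^t\|HP^t\|\le2q(1+\log N)+\Gamma q=\tO(q).
\]

Let $\lambda=2+\sqrt d$. The $N\times(N+1)$ matrix $K=[\,I-\gamma P,\ -r\,]/\lambda$ is encoded at cost $O(1)$, since $\|r\|\le\|Q\|\le1$. For odd $n$ put
\[
\binom yc=\phi_n(K^\dagger K)\,e_{N+1},
\]
which is encoded at cost $O(n)$. The kernel of $K$ is spanned by $(Q,1)$, so the squared projection of $e_{N+1}$ on it is $1/(1+\|Q\|^2)\ge4/5$. As $\phi_n(0)=1$ and $|\phi_n|\le1$, we get $3/5\le c\le1$.

By \eqref{eq:phi}, the residual $v=(I-\gamma P)y-cr$ has norm at most $\lambda/n$. Since $y-cQ=Gv$, we conclude that $\|Hy-cHQ\|\le\lambda\|HG\|/n$. This is at most $\eta$ for a suitable $n=\tO(q)$.
\end{proof}

\noindent\textbf{5. Assembly.}
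We have $Q=HQ+\Phi p+\sum_t\Phi W_t$. By the two lemmas and (E1), we can encode $Hy/2$, $c\Phi p/2$, and a vector within $\eta$ of $c\Phi W_t/2$ for each $t<L$. Multiplying by $c$ uses its encoding, so its value need not be known. The average of these $L+2$ vectors is $\widetilde Q/(2L+4)$, where by \eqref{eq:tail}
\[
\|\widetilde Q-cQ\|\le(2L+1)\eta+\epsilon/200=\epsilon/100 .
\]

It remains to find the scale. Rescaling $r$ does not change $\ket Q$. Start with $\|r\|_\infty=1/(2\Gamma\sqrt N)$, which ensures $\|Q\|\le1/2$. Estimate $\|\widetilde Q\|$ to within $0.01$ by running the circuit $\tO(1)$ times and measuring its ancillas.

If the estimate is at most $0.13$, then $c\|Q\|\le0.15$ and so $\|Q\|\le1/4$. In that case double $r$ and repeat. This happens $O(\log(\Gamma N))$ times, since $\|Q\|\ge\|r\|_\infty$. Otherwise $\|\widetilde Q\|\ge0.12$, and $\tO(1)$ attempts at postselection produce $\widetilde Q/\|\widetilde Q\|$, which is within $\epsilon/6$ of $\ket Q$. Choose the numbers of repetitions so that the total failure probability is at most $\epsilon/2$.

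\medskip\noindent\textbf{6. Remaining cases.}
If $\beta=0$, then $(\gamma\sqrt d)^t\le1$ for all $t$. Treat every time as short, with $q=1$, $\Phi=I$ and $c=1$.

If $\beta>0$ and the chain is deterministic, take $q=N^{\beta/(2+2\beta)}$ and $\tau=q^{-1/\beta}$, so that $\tau\sqrt N=q$. Now $W_t(s)$ can be computed exactly with $O(t)$ queries. Let $\Phi_t$ be the projector onto $\{s:W_t(s)\le\tau\}$. A controlled rotation on the uniform superposition encodes $\Phi_tW_t/q$, and (E3) gives the conclusion of Lemma~\ref{lem:light}. Steps 4 and 5 use only that conclusion, \eqref{eq:tail}, \eqref{eq:times} and $\tau^{-2}\le N$, so they apply unchanged. \qed

\subsection*{Proof of Theorem~\ref{thm:classical}}

\noindent\textbf{1. Lower bound.}
Assume $\beta>0$ and use the hidden-route chain with $\ell=0$. Then $k=1$, and $x_1$ and $y_1$ are uniform on sets of size $q^2$, independently of $\sigma_1$. Run the algorithm of Lemma~\ref{lem:live} on $\sigma_1$ and on $\sigma_1[x_1\to y_1]$ with the same coins. In the first run, each query concerns one pair $(x,\sigma_1(x))$. The runs agree unless some queried pair has $x=x_1$ or $\sigma_1(x)=y_1$. With $T$ queries, this has probability at most $2T/q^2$. The first run outputs $x_1$ with probability $1/q^2$.

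So $p_*\le(2T+1)/q^2$, and \eqref{eq:success} gives $T=\Omega(q^2)$. Step 6 of the proof of Theorem~\ref{thm:lower} turns this into $\tOm(N^{\beta/(1+\beta)})$.

\medskip\noindent\textbf{2. Upper bound.}
Apply Lemma~\ref{lem:push} with $q=N^{\beta/(1+\beta)}$, and let $L$ be as above. Put $v_0=p+\rho$ and $v_t=\gamma^t\rho$ for $t\ge1$. Then $Q_L=\sum_{t<L}P^tv_t$ is within $\epsilon\|Q\|/200$ of $Q$. The number
\[
A=\max_{t<L}\ \min\{d^t\|v_t\|^2,\ N\|v_t\|_\infty^2\}
\]
is known, and we claim that $A\le q\|Q\|^2$. If $(\gamma^2d)^t\le q$, the first term satisfies this bound. Otherwise $\beta>0$, $t\ge1$ and $\gamma^{2t}\le q^{1-1/\beta}$. Since $N=q^{1+1/\beta}$, the second term is then at most $N\gamma^{2t}\|Q\|^2/q\le q\|Q\|^2$.

For each $t<L$ we can, with $O(t)$ queries, draw each path $\omega=(s_0,\dots,s_t)$ with probability exactly $P(\omega)v_t(s_t)^2/A$, and fail otherwise. This is trivial if $v_t=0$. If $d^t\|v_t\|^2\le A$, draw $s_t$ in proportion to $v_t^2$, follow $t$ uniform predecessor indices in $[d]$, and keep a valid path with probability $P(\omega)d^t\|v_t\|^2/A$. If not, walk forward from a uniform state and keep the path with probability $Nv_t(s_t)^2/A$.

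A trial picks $t,t'\in\{0,\dots,L-1\}$ uniformly and draws $\omega$ of length $t$ in this way. It then runs the chain for $t'$ steps from $s_0$, obtaining a path $\omega'$ with endpoint $s'$. With $b=v_t(s_t)$ and $b'=v_{t'}(s')$, it outputs $s_0$ with probability $bb'/(b^2+b'^2)$. The probability that a trial outputs $s$ is
\[
\frac1{L^2A}\sum_{\omega,\omega'}P(\omega)P(\omega')\frac{b^3b'}{b^2+b'^2}
=\frac1{2L^2A}\sum_{\omega,\omega'}P(\omega)P(\omega')\,bb'
=\frac{Q_L(s)^2}{2L^2A}.
\]
The sums are over paths from $s$ of length less than $L$ with $b,b'>0$, and the first equality follows by exchanging $\omega$ and $\omega'$.

A trial thus succeeds with probability $\Omega(1/(L^2q))$, and its output then has law $Q_L(s)^2/\|Q_L\|^2$. This law is within $\epsilon/100$ of the required one. After $\tO(q)$ trials, one has succeeded with probability at least $1-\epsilon/2$. \qed

\section{Assumption Justification and Discussion}

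\paragraph{(M1) Sparsity.}
The sparsity assumption of \cite{qpolicy} bounds only the number of successors. Bounding predecessors too makes the lower bounds stronger. The upper bounds use it.

\paragraph{(M2) Access.}
Our oracle simulates the coherent transition oracle of \cite{qpolicy} and the row and column oracles of \cite{ckp} with $O(1)$ queries, so the lower bounds apply to them. Without predecessor access, the problem is hard for a simpler reason. Let $P$ be a permutation $f$ and let $r=e_1$. Measuring $\ket Q$ returns $f^{-1}(1)$ with probability at least $\gamma^2(1-\gamma^2)$. For fixed $\gamma$ and small constant $\epsilon$, sampling therefore inverts a permutation, which takes $\Omega(\sqrt N)$ forward queries \cite{ambainis}. This holds even though $\|P\|=1$.

\paragraph{(M3) Rewards.}
Giving $r$ to the algorithm also strengthens the lower bounds. Any table that the algorithm has computed can be loaded into amplitudes for free, so quantum random access memory does not avoid them.

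\section{Limitations and Extensions}

\paragraph{Limitations.}
Theorem~\ref{thm:upper} bounds queries, not gates or memory. Its cost is polynomial in $1/\epsilon$. It uses $r\ge0$ to rule out cancellation between paths.

\paragraph{Extensions.}
We leave open the exponent for signed rewards, the optimal dependence on $\epsilon$ when $\epsilon$ shrinks with $N$, and the cost of preparing the optimal action-value state.

\end{document}
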